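# Bottomless C-RASP: It Is Undecidable Whether a Fixed-Precision Transformer Can Recognize a Visibly Pushdown Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Every layer adds expressive power to a fixed-precision transformer, and one can decide whether some number of layers suffices for a given regular language. Can this also be decided for languages with nested structure? We show that it cannot, even for deterministic visibly pushdown automata over a fixed alphabet. Our transformers round to fixed precision except inside attention sums; with future masking and no position encoding, they are equivalent to C-RASP. First, we give a group-theoretic lower bound on depth for concatenation-closed languages with a neutral symbol. It also holds with bidirectional attention and arbitrary fixed-precision position embeddings. Second, we turn any counter machine into a visibly pushdown language that needs exactly $T+6$ layers if the machine halts after $T$ steps, and is recognized at no depth if the machine runs forever. So even when the required depth is finite, no computable function of the automaton's size bounds it. The same construction makes membership in $\mathsf{FO}[<]$-uniform $\mathsf{LTC}^0$ undecidable. For each $d\ge1$, it also gives one language whose restriction to nesting height $h$ needs $\Theta(h^d)$ layers.

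## 1 Introduction

Given a task, how many layers does a transformer need, and is any number enough? Yang et al. (2025) made this question precise. They showed that fixed-precision transformers match the programming language C-RASP layer for layer, and that the resulting depth hierarchy is strict. Yang et al. (2026a) then gave an algorithm that decides whether a regular language lies anywhere in this hierarchy. Such an algorithm is useful because membership in C-RASP is a good empirical predictor of length generalization (Huang et al., 2025).

Programs, markup and natural-language syntax are nested, so one would like a similar algorithm for grammars. For nondeterministic grammars there is little hope, since even universality is undecidable. The natural candidates are the *visibly pushdown* languages, in which each symbol shows whether it opens or closes a constituent. They are closed under Boolean operations, and their equivalence is decidable (Alur and Madhusudan, 2004). One can also decide whether such a language is regular (Stearns, 1967), and whether a visible counter can replace its stack (Bárány et al., 2006).

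We prove that **it is undecidable whether a visibly pushdown language is recognized by any fixed-precision transformer**. The reason is that the required depth can measure the running time of an arbitrary computation. From a counter machine we build a language such that **if the machine halts after $T$ steps, exactly $T+6$ layers are needed, and otherwise no number suffices** (Figure 1). The upper bound uses future masking and no position encoding. The lower bound also allows bidirectional attention and arbitrary fixed-precision position embeddings.

| layer | $1$ | $2$ | $3$ | $\cdots$ | $T+2$ | $T+3$ to $T+5$ | $T+6$ |
|---|---|---|---|---|---|---|---|
| computes | bracket counts | flag of $c_T$ | flag of $c_{T-1}$ | $\cdots$ | flag of $c_0$ | parser state | verdict |

*Figure 1: Each configuration of the run $c_0,\dots,c_T$ has a flag in the language. A flag can be interpreted only after the flag of the next configuration, and parsing depends on the flag of $c_0$.*

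The lower bound rests on a new tool, the swap lemma, which reduces non-definability to a calculation in a free group. The tool also gives a strict depth hierarchy in which, at fixed precision, bidirectional attention and arbitrary position embeddings together cannot make up for one layer (Theorem 4.4).

Positive results on nesting include two-layer transformers of logarithmic precision that generate bounded Dyck languages (Yao et al., 2021), and context-free recognition with growing depth and padding (Jerad et al., 2026). The closest undecidability results we know ask different questions. Yang et al. (2026b) start from a program that is already in C-RASP, and Kopczyński (2016) starts from a pair of languages.

| | given | question | answer |
|---|---|---|---|
| Yang et al. (2025) | the language of $k$ alternating blocks | least depth? | $k$ |
| Yang et al. (2026a) | a regular language | is some depth enough? | decidable |
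| Yang et al. (2026b) | a C-RASP program | is its language empty? | undecidable |
| Kopczyński (2016) | two visibly pushdown automata | is there a regular separator? | undecidable |
| **This work** | **a visibly pushdown automaton** | **is some depth enough?** | **undecidable** |

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. For $x\in\mathbb N^d$, the sum of the coordinates is $|x|$, and $\mathbf 1_i$ is the $i$-th unit vector. A symbol $e$ is *neutral* for a language if inserting or deleting it never changes membership. When a formula or transformer defines a language, we disregard the empty string $\varepsilon$.

### 2.1 Transformers

We use the *fixed-precision transformers* of Yang et al. (2025). Activations are vectors over a finite set $\mathbb F$ of fixed-point numbers. Neither $\mathbb F$ nor the dimension depends on the input length. Each coordinate of an attention output is a quotient of two sums over positions. The summands and the quotient are rounded, but the sums are exact. If the denominator is zero, the values are averaged instead. Position-wise maps are arbitrary, and the answer is read at the last position. Unless stated otherwise, attention is future-masked and there is no position encoding.

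### 2.2 Temporal logics with counting

We treat C-RASP (Yang and Chiang, 2024) as a logic whose formulas are evaluated at a position $i$ of a string of length $n$.

**Definition 2.1.** A *C-RASP formula* is a Boolean combination of atoms $Q_\sigma$ ("the symbol at $i$ is $\sigma$") and *comparisons*
$$\sum_j\lambda_j\overleftarrow{\#}[\phi_j]\ge c\qquad(\lambda_j,c\in\mathbb Z).$$
Here $\overleftarrow{\#}[\phi]$ counts the positions up to and including $i$ that satisfy the formula $\phi$. An *extended formula* may also use:

- terms $\overrightarrow{\#}[\phi]$, which count the positions from $i$ on;
- atoms "position $i+j$ exists and carries $\sigma$," for fixed $j\in\mathbb Z$;
- atoms $P(i,n)$, for arbitrary predicates $P$.

A formula defines the set of strings that satisfy it at their last position. Its *depth* is the nesting depth of its counting terms. We write $\mathrm{dp}(L)$ for the least depth of a C-RASP formula defining $L$, and $\mathrm{xdp}(L)$ for the same with extended formulas. The value is $\infty$ if there is no such formula. Clearly $\mathrm{xdp}(L)\le\mathrm{dp}(L)$.

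We also use the strict count $\#^{<}[\phi]$, which omits position $i$. A case distinction on $\phi$ eliminates it without changing depth.

### 2.3 Visibly pushdown languages

The alphabet is divided into *calls*, *returns* and *internal* symbols. A *visibly pushdown automaton* pushes one stack symbol on a call, pops one on a return, and ignores the stack on an internal symbol. The *height* of a string is the maximum, over its prefixes, of the number of calls minus the number of returns.

### 2.4 Counter machines

A *$d$-counter machine* has finitely many states, and its configurations are pairs $(q,x)$ with $q$ a state and $x\in\mathbb N^d$. Every state $q$ other than the halting state has either

- one rule $(q,+v,q')$, which adds $v\in\mathbb N^d$ and moves to $q'$; or
- two rules $(q,-i,q')$ and $(q,i{=}0,q'')$. The first applies if counter $i$ is positive and decrements it. The second applies if counter $i$ is zero.

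The run $c_0,c_1,\dots$ starts at $c_0=(q_0,0)$, and we write $c_j=(q_j,x^j)$. There is a fixed two-counter machine for which halting from a given counter vector is undecidable (Minsky, 1967).

## 3 Transformer Correspondence

Two facts let us work entirely with formulas.

**Theorem 3.1** (Yang et al., 2025, Theorem 3.1). *A fixed-precision transformer of depth $k$ recognizes $\texttt{<BOS>}\cdot L$ if and only if $\mathrm{dp}(L)\le k$.*

**Proposition 3.2.** *We have $\mathrm{xdp}(L)\le k$ in each of the following cases.*

1. *A depth-$k$ fixed-precision transformer recognizes $\texttt{<BOS>}\cdot L$, where each head may be future-masked, past-masked or unmasked, and the position-wise maps may depend arbitrarily on $(i,n)$.*
2. *$L$ is defined at depth $k$ in C-RASP with modular predicates and a previous-position operator $\mathbf Y$.*

*Proof.* See Appendix A. ∎

Case 1 includes every position embedding with coordinates in $\mathbb F$. Case 2 is C-RASP[periodic, local] of Huang et al. (2025). It includes future-masked fixed-precision transformers with ALiBi, or with periodic sinusoidal or rotary encodings (Yang et al., 2025, Appendix F).

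## 4 A Lower Bound on Depth

### 4.1 Intuition and example

Suppose that $o_1\cdots\bar o_1$ delimits a string literal and $o_2\cdots\bar o_2$ delimits a comment. Inside a literal, $o_2$ is *inert*: it may appear but opens nothing. One layer finds the literals by comparing the numbers of $o_1$ and $\bar o_1$. It cannot find the comments in the same way, because inert occurrences spoil the count. A second layer can, by counting only the $o_2$ outside literals.

Continuing the pattern, let $J_k$ be the language
$$\bigl(o_1o_2^*\bar o_1\ \cup\ o_2o_3^*\bar o_2\ \cup\ \cdots\ \cup\ o_{k-1}o_k^*\bar o_{k-1}\ \cup\ o_k\bar o_k\bigr)^*$$
with a neutral symbol $e$ added. Each delimiter appears to cost one layer.

The principle behind this is as follows. Suppose that $\ell$ layers confuse two contexts, and a symbol is inert in one of them. Then $\ell+1$ layers must treat it as inert in the other. We now turn this principle into algebra.

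### 4.2 A series of subgroups

**Definition 4.1.** A *stream language* is a language $L\subseteq\Sigma^*$ that contains $\varepsilon$, is closed under concatenation, and has a neutral symbol $e$. Let $G_0$ be the free group on $\Sigma$, let $\langle L\rangle$ be the subgroup generated by $L$, and put
$$G_{\ell+1}=\langle L\rangle\,[G_\ell,G_\ell],$$
where $[G_\ell,G_\ell]$ is the commutator subgroup. We write $u\equiv_\ell v$ if $uv^{-1}\in G_\ell$.

Barred symbols are generators in their own right and are not formal inverses. Each $G_{\ell+1}$ is a normal subgroup of $G_\ell$. So all strings are $\equiv_0$-equivalent, and $\equiv_{\ell+1}$ refines $\equiv_\ell$.

**Lemma 4.2.** *For all strings $u,v,w$, symbols $\sigma$, and $\ell\ge0$:*

- *(Cancellation) $u\equiv_\ell v$ if and only if $uw\equiv_\ell vw$.*
- *(Completion) If $uw\in L$ and $vw\in L$, then $u\equiv_\ell v$.*
- *(Transfer) If $u\equiv_\ell v$ and $u\sigma\equiv_{\ell+1}u$, then $v\sigma\equiv_{\ell+1}v$.*

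*Proof.* The first two follow from $(uw)(vw)^{-1}=uv^{-1}$. For the third, $v\sigma v^{-1}$ is the conjugate of $u\sigma u^{-1}\in G_{\ell+1}$ by $vu^{-1}\in G_\ell$. ∎

Viewing automata through cosets goes back to Stallings (1983), and Margolis et al. (2001) use related series to compute closures of subgroups.

### 4.3 The swap lemma

**Lemma 4.3** (Swap Lemma). *Let $L$ be a stream language, and let $\sigma,\sigma'$ be symbols with $\sigma\sigma'\in L$ and $\sigma\equiv_k\varepsilon$. If $\mathrm{xdp}(L)\le k+1$, then $u\sigma'\sigma v\in L$ for some $u,v\in L$.*

*Proof.* See Appendix B. ∎

The proof finds a context in which each count is either far from its threshold or restored by all short strings of $L$. The distinction between bounded and unbounded counts is also central to Yang et al. (2026a). Our version keeps track of depth, does not need $L$ to be regular, and covers extended formulas.

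**Theorem 4.4.** *For all $k\ge1$, $\mathrm{dp}(J_k)=\mathrm{xdp}(J_k)=k+1$.*

*Proof.* We have $o_1\equiv_0\varepsilon$. Completion gives $o_jo_{j+1}\equiv_\ell o_j$ for all $\ell$. So if $o_j\equiv_{j-1}\varepsilon$, Transfer gives $o_{j+1}\equiv_j\varepsilon$. Hence $o_k\equiv_{k-1}\varepsilon$. No string $u\bar o_ko_kv$ with $u\in J_k$ belongs to $J_k$, so Lemma 4.3 gives $\mathrm{xdp}(J_k)>k$.

For the upper bound, let $\phi_0$ be false and
$$\phi_j=\bigl(\#^<[Q_{o_j}\wedge\neg\phi_{j-1}]>\#^<[Q_{\bar o_j}]\bigr).$$
If the preceding symbols are legal, $\phi_j$ says that delimiter $j$ is open. So a depth-$k$ formula tests whether the current symbol is legal. One more count checks that no symbol is illegal. To check that nothing is open at the end, use the $\phi_j$ with their outermost counts made non-strict. ∎

## 5 Depth as Running Time

### 5.1 Intuition

We want a chain of delimiters as in $J_k$, with one link for each step of a machine, but over a finite alphabet. The delimiter for a configuration $(q,x)$, which we call its *flag*, will be the symbol $f_q$ read when the vector of bracket counts is $x$. We make each flag inert inside the flag of the next configuration. There are two obstacles.

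First, a stack cannot move freely in $\mathbb N^d$. It can store $x$ as $a_1^{x_1}\cdots a_d^{x_d}$, but it can change only the last nonempty block. We therefore add short phrases that commute two brackets. They leave the automaton's stack as it was, but they force a shallow formula to confuse different routes to the same vector.

Second, unreachable configurations may start arbitrarily long chains, even when the machine halts. We therefore put each kind of phrase in a separate *mode*. Once the mode is known, parsing is easy. The symbols that announce modes are inert inside the flag of $c_0$, so only the chain from $c_0$ matters.

### 5.2 The language

Fix a $d$-counter machine $M$. The calls are $a_1,\dots,a_d$ and the returns are $\bar a_1,\dots,\bar a_d$. The internal symbols are $e$ and the following, each with a barred copy: $p$, $r_0$, $r_1$, $r_2$, a symbol $f_q$ for each state $q$, and a symbol $m_\tau$ for each mode $\tau$. For $x\in\mathbb N^d$, put
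$$u_x=a_1^{x_1}\cdots a_d^{x_d},\qquad \bar u_x=\bar a_d^{\,x_d}\cdots\bar a_1^{\,x_1}.$$

Each mode $\tau$ has a set $D_\tau\subseteq[d]$ and a set of *phrases*. The *idle* mode $\circ$ has $D_\circ=[d]$ and three one-symbol phrases, $p$, $\bar p$ and $r_1$. Every other mode has a single phrase $\pi_\tau=p\,\beta_\tau\,\bar p$:

| mode for | $D_\tau$ | body $\beta_\tau$ |
|---|---|---|
| an ordered pair $i\ne j$ | $[d]$ | $a_i\,a_j\,\bar a_i\,\bar a_j$ |
| a rule $(q,+v,q')$ | $[d]$ | $u_v\,f_{q'}\,\bar u_v\ \underline{f_q}\ u_v\,\bar f_{q'}\,\bar u_v$ |
| a rule $(q,-i,q')$ | $[d]$ | $f_{q'}\,a_i\ \underline{f_q}\ \bar a_i\,\bar f_{q'}$ |
| a rule $(q,i{=}0,q')$ | $[d]\setminus\{i\}$ | $f_{q'}\ \underline{f_q}\ \bar f_{q'}$ |

Each rule gives **two** modes, one with the underlined symbol and one without it. For each mode $\tau$ and $i\in[d]$, take the productions
$$A_{\tau,i}\to\varepsilon\ \mid\ \pi\,A_{\tau,i}\ \mid\ a_j\,A_{\tau,j}\,\bar a_j\,A_{\tau,i}\qquad(\pi\text{ a phrase of }\tau,\ \ j\in D_\tau,\ \ j\ge i).$$
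A *sentence* is either $m_\tau w\,\bar m_\tau$ with $w$ derived from $A_{\tau,1}$, or a *quote*. The quotes are the strings in
$$r_0\{f_q\}_q^*\,\bar r_0,\qquad f_{q_0}\{m_\tau\}_\tau^*\,\bar f_{q_0},\qquad r_1r_2^*\bar r_1,\qquad r_2\bar r_2 .$$

**Definition 5.1.** The language $L_M$ consists of the strings that become concatenations of sentences when every $e$ is deleted. For $h\in\mathbb N\cup\{\infty\}$, let $L_M^h$ be the set of its strings of height at most $h$. Thus $L_M^\infty=L_M$.

Each $L_M^h$ is a stream language.

A deterministic visibly pushdown automaton for $L_M$ can be computed from $M$. Its state records whether it is between sentences, inside a quote (and which), or inside a mode. Inside a mode, it also records the mode, the offset in the current phrase, and the index of the innermost open bracket outside phrases. It pushes this index on a call and restores it on a return. Within each phrase the calls and returns are balanced, so a phrase leaves the stack unchanged. The automaton accepts between sentences.

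Define
$$T_M(h)=\sup\{T: c_0,\dots,c_T\text{ exist and }|x^j|\le h\text{ for all }j\le T\}.$$
In particular, $T_M(\infty)$ is the running time of $M$.

**Theorem 5.2.** *For every counter machine $M$ and every $h\in\mathbb N\cup\{\infty\}$,*
$$\mathrm{dp}(L_M^h)=\mathrm{xdp}(L_M^h)=T_M(h)+6,$$
*where $\infty+6=\infty$.*

The theorem follows from Propositions 5.4 and 5.5 below.

### 5.3 Non-definability

In this subsection the relations $\equiv_\ell$ are those of $L_M^h$. We first show that while the modes are confused, the stack behaves like the grid $\mathbb N^d$.

**Lemma 5.3** (Grid Lemma). *Suppose that $m_\tau\equiv_\ell\varepsilon$ for every mode $\tau$, and write $\equiv$ for $\equiv_\ell$.*

1. *If $\tau\ne\circ$, $x$ is supported in $D_\tau$, and $u_x\beta_\tau$ has height at most $h$, then $u_x\beta_\tau\equiv u_x$.*
2. *If $|x|<h$ and $i\in[d]$, then $u_xa_i\equiv u_{x+\mathbf 1_i}$ and $u_{x+\mathbf 1_i}\bar a_i\equiv u_x$.*

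*Proof.* (1) Let $\pi$ be a phrase of any mode $\tau$, let $x$ be supported in $D_\tau$, and let $u_x\pi$ have height at most $h$. The strings $m_\tau u_x\pi$ and $m_\tau u_x$ are both completed by $\bar u_x\bar m_\tau$. Since $m_\tau\equiv\varepsilon$, we get $u_x\pi\equiv u_x$. For the idle mode this gives $u_xp\equiv u_x\equiv u_x\bar p$. So for $\tau\ne\circ$,
$$u_x\beta_\tau\bar p\equiv u_x\,p\,\beta_\tau\bar p\equiv u_x\equiv u_x\bar p,$$
and we cancel $\bar p$.

(2) Suppose first that $x_j=0$ for all $j>i$. Then $u_xa_i=u_{x+\mathbf 1_i}$. Also, $m_\circ u_xa_i\bar a_i$ and $m_\circ u_x$ have a common completion, which gives the second equivalence.

For the remaining cases we use induction on $|x|$. Let $j>i$ be the largest index with $x_j>0$, and put $y=x-\mathbf 1_j$. The first case gives
$$u_x=u_ya_j,\qquad u_x\bar a_j\equiv u_y,\qquad u_{x+\mathbf 1_i}=u_{y+\mathbf 1_i}a_j,\qquad u_{x+\mathbf 1_i}\bar a_j\equiv u_{y+\mathbf 1_i}.$$
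The induction hypothesis gives $u_ya_i\equiv u_{y+\mathbf 1_i}$ and $u_{y+\mathbf 1_i}\bar a_i\equiv u_y$. Since $|y|+2\le h$, part (1) applies at $y$ to the pairs $(i,j)$ and $(j,i)$. Therefore
$$u_{x+\mathbf 1_i}\,\bar a_i\bar a_j\equiv u_y\,a_ia_j\bar a_i\bar a_j\equiv u_y\equiv u_x\,\bar a_j,$$
$$u_xa_i\,\bar a_j\bar a_i=u_y\,a_ja_i\bar a_j\bar a_i\equiv u_y\equiv u_{x+\mathbf 1_i}\,\bar a_j\bar a_i .$$
Cancel $\bar a_j$ in the first line and $\bar a_j\bar a_i$ in the second. ∎

**Proposition 5.4.** *If $T\in\mathbb N$ and $T\le T_M(h)$, then $\mathrm{xdp}(L_M^h)\ge T+6$.*

*Proof.* We prove the following for $1\le\ell\le T+2$, by induction on $\ell$:

- (a) $m_\tau\equiv_\ell\varepsilon$ for every mode $\tau$;
- (b) $u_{x^j}f_{q_j}\equiv_\ell u_{x^j}$ for $0\le j\le T+1-\ell$.

By Completion, $r_0f_q\equiv_\ell r_0$ and $f_{q_0}m_\tau\equiv_\ell f_{q_0}$ hold at every level. All strings are $\equiv_0$-equivalent, so Transfer gives (a) and (b) for $\ell=1$.

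Now assume both claims for some $\ell\le T+1$. Claim (b) with $j=0$ says that $f_{q_0}\equiv_\ell\varepsilon$. Transfer then gives (a) at level $\ell+1$. Hence Lemma 5.3 is available at both levels $\ell$ and $\ell+1$.

For (b), let $j\le T-\ell$, and write $c_j=(q,x)$ and $c_{j+1}=(q',x')$. Let $\alpha$ be the part of the body before the underlined symbol, for the rule used in this step. Choose $y$ as follows:

| rule | $y$ | $\alpha$ |
|---|---|---|
| $(q,+v,q')$ | $x$ | $u_vf_{q'}\bar u_v$ |
| $(q,-i,q')$ | $x'$ | $f_{q'}a_i$ |
| $(q,i{=}0,q')$ | $x=x'$ | $f_{q'}$ |

For both modes $\tau$ of the rule, $y$ is supported in $D_\tau$, and $u_y\beta_\tau$ has height $\max(|x|,|x'|)\le h$. Apply Lemma 5.3(1) to both modes and cancel the common end of their bodies. This gives
$$u_y\,\alpha f_q\equiv_{\ell+1}u_y\,\alpha. \tag{1}$$

Next we compute $u_y\alpha$ at level $\ell$. By Lemma 5.3(2), the brackets before $f_{q'}$ lead from $u_y$ to $u_{x'}$. By (b) for $j+1$, we have $u_{x'}f_{q'}\equiv_\ell u_{x'}$. By Lemma 5.3(2) again, the remaining brackets lead to $u_x$. So $u_y\alpha\equiv_\ell u_x$. Transfer now turns (1) into $u_xf_q\equiv_{\ell+1}u_x$, which completes the induction.

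We have shown that $m_\circ\equiv_{T+2}\varepsilon$. By Completion, $m_\circ r_1\equiv_\ell m_\circ$ and $r_1r_2\equiv_\ell r_1$ hold at every level. Two uses of Transfer give $r_1\equiv_{T+3}\varepsilon$ and then $r_2\equiv_{T+4}\varepsilon$.

Finally, $r_2\bar r_2\in L_M^h$. For $u\in L_M^h$, no string $u\bar r_2r_2v$ is in $L_M^h$, because the automaton rejects $\bar r_2$ between sentences. Lemma 4.3 gives $\mathrm{xdp}(L_M^h)>T+5$. ∎

### 5.4 Definability

**Proposition 5.5.** *If $T=T_M(h)$ is finite, then $\mathrm{dp}(L_M^h)\le T+6$.*

*Proof.* Call a string *admissible* if it has height at most $h$ and the automaton reads it without meeting an illegal symbol. Each auxiliary formula below describes the prefix strictly before the current position. We show that it is correct whenever that prefix is admissible.

*Addresses.* The *address* of a position is the vector
$$\bigl(\#^<[Q_{a_i}]-\#^<[Q_{\bar a_i}]\bigr)_{i\in[d]}.$$
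Every complete phrase contributes zero to it. So outside phrases, the open brackets at address $x$ spell $u_x$. Let $\mathrm{At}_j$ say that the address is $x^j$, and let
$$R_0=\bigl(\#^<[Q_{r_0}]>\#^<[Q_{\bar r_0}]\bigr).$$
These formulas have depth 1, and $R_0$ says that an $r_0$-quote is open.

*Flags.* Give an occurrence of $f_q$ or $\bar f_q$ at address $x$ the *label* $(q,x)$. An occurrence of $f_q$ is of one of three kinds:

1. it lies inside an $r_0$-quote;
2. it is the underlined symbol of a phrase;
3. it is *opening*: it starts a quote, or it is the first $f$-symbol of a phrase.

An opening occurrence starts a *span*, which ends at an $\bar f$-symbol with the same label. Every $\bar f$-symbol ends a span. An opening occurrence never lies inside another span or inside an $r_0$-quote.

Inspect the three kinds of rule phrases. An underlined symbol labeled $c$ lies inside a span labeled $c'$, where $M$ steps from $c$ to $c'$. For a zero test, this uses $i\notin D_\tau$. By admissibility, the counters of $c'$ sum to at most $h$. Since $M$ is deterministic, $c=c_j$ implies $j<T$ and $c'=c_{j+1}$.

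Let $\mathrm{In}_{T+1}$ be false. For $j=T,\dots,0$, define
$$\mathrm{In}_j=\Bigl(\#^<\bigl[Q_{f_{q_j}}\wedge\mathrm{At}_j\wedge\neg R_0\wedge\neg\mathrm{In}_{j+1}\bigr]>\#^<\bigl[Q_{\bar f_{q_j}}\wedge\mathrm{At}_j\bigr]\Bigr).$$
By downward induction, the left side counts exactly the opening occurrences labeled $c_j$. So $\mathrm{In}_j$ says that a span labeled $c_j$ is open. It has depth $T-j+2$.

*Modes and quotes.* An occurrence of $m_\tau$ either lies in an $f_{q_0}$-quote, which is a span labeled $c_0$, or starts a sentence and lies in no span. So the current mode is given at depth $T+3$ by
$$\mathrm{Mode}_\tau=\bigl(\#^<[Q_{m_\tau}\wedge\neg\mathrm{In}_0]>\#^<[Q_{\bar m_\tau}]\bigr).$$
An $f_{q_0}$-quote is open exactly when $\mathrm{In}_0$ holds and no mode is open. The other two quotes are found at depths $T+4$ and $T+5$ by
$$R_1=\bigl(\#^<[Q_{r_1}\wedge\neg\mathrm{Mode}_\circ]>\#^<[Q_{\bar r_1}]\bigr),\qquad R_2=\bigl(\#^<[Q_{r_2}\wedge\neg R_1]>\#^<[Q_{\bar r_2}]\bigr).$$

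*Phrases.* For $\tau\ne\circ$, the formula
$$\mathrm{Phr}_\tau=\bigl(\#^<[\mathrm{Mode}_\tau\wedge Q_p]>\#^<[\mathrm{Mode}_\tau\wedge Q_{\bar p}]\bigr)$$
has depth $T+4$ and says that a phrase of $\tau$ is open. The offset in that phrase is the value of the following term of depth $T+5$:
$$\#^<\bigl[\mathrm{Mode}_\tau\wedge\neg Q_e\wedge(Q_p\vee\mathrm{Phr}_\tau)\bigr]-|\pi_\tau|\cdot\#^<\bigl[\mathrm{Mode}_\tau\wedge Q_{\bar p}\bigr].$$

*The verdict.* Whether a symbol keeps a prefix admissible depends only on the open quote, the mode, the offset, the set of nonzero coordinates of the address $x$, and whether $|x|<h$. So it is expressed by a formula $\mathrm{Legal}$ of depth $T+5$.

The formula $\overleftarrow{\#}[\neg\mathrm{Legal}]=0$ holds on every admissible string. It fails on every other string, because the first offending symbol is preceded by an admissible prefix. It remains to require that no quote or mode is open at the end. For this, use the formulas above with their outermost counts made non-strict. The conjunction has depth $T+6$. ∎

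## 6 Undecidability

**Theorem 6.1.** *There is a fixed visibly pushdown alphabet with the following property. Let $\mathcal C$ be any class that contains all C-RASP languages and contains only languages definable by extended formulas. Then it is undecidable whether a deterministic visibly pushdown automaton over this alphabet accepts a language in $\mathcal C$.*

*Proof.* Take the fixed two-counter machine of Section 2.4. Given $v\in\mathbb N^2$, add a new initial state whose rule adds $v$ and moves to the old initial state. Call the result $M_v$. Naming the modes independently of $v$, we obtain automata for the languages $L_{M_v}$ over a single alphabet.

By Theorem 5.2, if $M_v$ halts, then $L_{M_v}$ is in C-RASP and hence in $\mathcal C$. Otherwise no extended formula defines it, so it is not in $\mathcal C$. ∎

By Section 3, we may take $\mathcal C$ to be the languages of fixed-precision transformers, with or without bidirectional attention and position embeddings. We may also take C-RASP[periodic, local]. Another choice is $\mathsf{FO}[<]$-uniform $\mathsf{LTC}^0$, a class of linear-size, constant-depth threshold circuits. It equals both two-variable majority logic and C-RASP with $\overrightarrow{\#}$ (Yang et al., 2025, Appendix E).

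**Corollary 6.2.** *There is no computable function $g$ such that every deterministic visibly pushdown automaton of size $s$ whose language $L$ is in C-RASP satisfies $\mathrm{dp}(L)\le g(s)$.*

*Proof.* By Theorem 5.2, such a function would give a computable bound on the running time of every halting $M_v$. ∎

Bounding the height makes $L_M$ regular. Even then, the number of layers can far exceed the number of nesting levels.

**Corollary 6.3.** *For every $d\ge1$ there is a machine $M$ with $\mathrm{dp}(L_M^h)=\mathrm{xdp}(L_M^h)=\Theta(h^d)$.*

*Proof.* For $d=1$, increment forever. For $d\ge2$, repeat the following, where $i$ is the least index with $x_i>0$.

- If $i<d$, move one unit from $x_i$ to $x_{i+1}$. If $i>1$, also move the rest of $x_i$ to $x_1$.
- If $i=d$ or $x=0$, move all of $x_d$ to $x_1$, and then add one to $x_1$.

Each move decrements before it increments. The machine lists all vectors of sum $0$, then all of sum $1$, and so on, in lexicographic order of $(x_d,\dots,x_2)$ within each sum. So $T_M(h)=\Omega(h^d)$. The sum is unbounded, so no configuration repeats, and $T_M(h)=O(h^d)$. Now apply Theorem 5.2. ∎

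## 7 Limitations

Our results concern exact recognition at all input lengths, with precision and width independent of the length. They make no claim about transformers with growing precision. We ran no experiments, and any conclusion about length generalization in trained models depends on its partly empirical link with C-RASP.

The languages $L_M$ are designed to be hard, and particular grammars of practical interest may still be easy to classify. Our reduction uses two nested counters. We leave the deterministic one-counter case open.

## 8 Conclusion

For fixed-precision transformers, the depth that a visibly pushdown language requires can equal the running time of any counter machine, plus six. So the decision procedure for regular languages has no extension to visibly pushdown languages, and hence none to deterministic context-free languages. The mechanism is that a delimiter loses its meaning inside another delimiter, as happens with comments and string literals. The swap lemma turns such dependencies into depth lower bounds, and it could be applied to the grammars of real programming and markup languages.

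## A Proof of Proposition 3.2

*Case 1.* We adapt the translation of Yang et al. (2025). For each layer $\ell$ and vector $a$, we construct two formulas of depth $\ell$. One says that the current activation is $a$, and the other says that the activation at $\texttt{<BOS>}$ is $a$.

There are only finitely many position-wise maps over $\mathbb F$ in a given dimension. Atoms $P(i,n)$ can therefore say which ones are used at the current position and at $\texttt{<BOS>}$. Applying these maps needs only Boolean operations.

For attention, distinguish cases on the query and on the activation at $\texttt{<BOS>}$. In each case, after scaling, the numerator $A$ and denominator $B$ are integer affine combinations of counts of activations from the previous layer. A count over the whole string is $\overleftarrow{\#}[\phi]+\overrightarrow{\#}[\phi]$ minus the contribution of the current position. This handles unmasked heads, and also attention from $\texttt{<BOS>}$.

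If $B>0$, the rounded quotient is determined by the finitely many comparisons $A\ge\theta B$ with $\theta\in\mathbb F$. The test $B=0$ and the average used in that case are handled in the same way. Each layer adds one to the depth.

*Case 2.* Modular predicates are atoms $P(i,n)$. The operator $\mathbf Y$ commutes with conjunction, and
$$\mathbf Y\neg\phi\iff\mathbf Y\top\wedge\neg\mathbf Y\phi,$$
$$\mathbf Y\Bigl(\sum_j\lambda_j\overleftarrow{\#}[\phi_j]\ge c\Bigr)\iff\mathbf Y\top\wedge\sum_j\lambda_j\overleftarrow{\#}[\mathbf Y\phi_j]\ge c.$$
So $\mathbf Y$ can be pushed down to the atoms without changing depth. There it yields atoms of extended formulas. ∎

## B Proof of Lemma 4.3 (Swap Lemma)

Let $\phi$ be an extended formula of depth at most $k+1$ that defines $L$. Maps act on the right throughout.

### B.1 Counters

List the comparisons in $\phi$ that contain a counting term. For every subformula $\beta$ that is counted, add the comparison $\overleftarrow{\#}[\beta]\ge0$ to the list. Let $s$ be the length of the list. Each comparison has the form
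$$\sum_j\lambda_j\overleftarrow{\#}[\alpha_j]+\sum_j\lambda'_j\overrightarrow{\#}[\beta_j]\ge c.$$
Its *counter* after $i$ symbols is
$$y(i)=\sum_j\lambda_j\,|\{i'\le i:\alpha_j\text{ holds at }i'\}|+\sum_j\lambda'_j\,|\{i'>i:\beta_j\text{ holds at }i'\}|-c.$$
The *level* of the counter is the depth of the comparison, so it lies in $[k+1]$.

Write $[\alpha]_i\in\{0,1\}$ for the truth value of $\alpha$ at $i$. The comparison holds at $i$ exactly when $y(i-1)+\sum_j\lambda_j[\alpha_j]_i\ge0$. Moreover,
$$y(i)-y(i-1)=\sum_j\lambda_j[\alpha_j]_i-\sum_j\lambda'_j[\beta_j]_i .$$
By induction on $\ell$, the atoms at $i$ and the counters of level at most $\ell$ before $i$ determine the truth at $i$ of every subformula of depth at most $\ell$. Hence they determine the increments of level $\ell+1$.

We extend these updates to the countable compact space $K=(\mathbb Z\cup\{\pm\infty\})^s$, where adding an integer leaves $\pm\infty$ unchanged. Call a map $y\mapsto y+\Delta(y)$ *triangular* if

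- $\Delta\colon K\to\mathbb Z^s$ is locally constant, and
- for each $\ell$, its coordinates of level $\ell$ depend only on the coordinates of $y$ of lower level.

The update at a position is triangular and is determined by the atoms there.

Triangular maps are closed under composition and can be inverted level by level. So they form a group of homeomorphisms of $K$. They also preserve the lexicographic order that lists lower levels first. Indeed, if two points first differ at some coordinate, they receive equal increments up to and including that coordinate.

The initial counters depend on the whole input, because of $\overrightarrow{\#}$. The next lemma deals with this.

**Lemma B.1.** *Let $w$ and $w'$ have the same length. Apply the updates of $w'$ to the initial counters of $w$. If the result is the final counter vector of $w$, then this sequence of vectors is the true counter sequence of $w'$.*

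*Proof.* Suppose that the sequence is correct at all levels below $\ell$. Then it gives the correct truth values on $w'$ to all subformulas of depth below $\ell$.

Let $\beta$ be a counted subformula of depth below $\ell$. The counter of $\overleftarrow{\#}[\beta]\ge0$ starts at zero, so it ends at the total count of $\beta$ in $w'$. By assumption, this equals the total count in $w$. These totals determine the initial counters of level $\ell$, so those agree for $w$ and $w'$. Hence the sequence is correct at level $\ell$. ∎

### B.2 Cells and blocks

Choose $R\ge1$ at least as large as the absolute value of every offset in the atoms of $\phi$. Define
$$\mathrm{pad}(w)=e^R\,(e^Rw_1e^R)\cdots(e^Rw_{|w|}e^R)\,e^R .$$
Then $\mathrm{pad}(w)\in L$ if and only if $w\in L$. We call the parenthesized factors *cells*.

For a fixed length $|w|$, the atoms in cell $t$ depend only on $t$ and $w_t$. The atoms in the two outer factors do not depend on $w$ at all. So when cell $t$ holds a symbol $\gamma$, it acts by a triangular map $U_{t,\gamma}$, with increment $\Delta_{t,\gamma}$. Call the family $(U_{t,\gamma})_{\gamma\in\Sigma}$ the *type* of the cell.

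Since $\phi$ has finitely many atoms, only finitely many types occur over all lengths. A locally constant function on $K$ has finite range. So there is a bound $C$, depending only on $\phi$ and $R$, on the number of vectors of the form
$$\Delta_{t,\sigma}(y)-\Delta_{t,\sigma'}(y). \tag{2}$$

For $L_0\subseteq L$, let $G_\ell(L_0)$ be the series of Definition 4.1 with $L_0$ in place of $L$. By induction on $\ell$, the group $G_\ell$ is the directed union of the groups $G_\ell(L_0)$ over finite $L_0\subseteq L$. Choose a finite $L_0\subseteq L$ with $\sigma\sigma'\in L_0$ and $\sigma\in G_k(L_0)$. Then also $\sigma'\in G_k(L_0)$.

Let $g$ be the greatest length of a string in $L_0$, and put
$$b=2g+C+1,\qquad\mathcal B=L\cap\Sigma^b.$$
We call the strings in $\mathcal B$ *blocks*. Note that $e^b$ is a block.

### B.3 A point at which all blocks act alike

Draw $B_1,\dots,B_N$ independently and uniformly from $\mathcal B$. Their concatenation lies in $L$. For $0\le j\le N$, let $Y_j$ be the true counter vector of $\mathrm{pad}(B_1\cdots B_N)$ after the first outer factor and the cells of $j$ blocks. Each $Y_j$ takes $N^{O(1)}$ values, so its entropy is $O(\log N)$.

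The vector $Y_{j-1}$ is a function of $(Y_0,B_1,\dots,B_{j-1})$. By independence and the chain rule for mutual information,
$$\sum_{j=1}^N I(B_j;Y_{j-1})\le\sum_{j=1}^N I(B_j;Y_0\mid B_1,\dots,B_{j-1})\le H(Y_0).$$
The updates are invertible, so $Y_j$ is a function of $(Y_N,B_{j+1},\dots,B_N)$. In the same way, $\sum_jI(B_j;Y_j)\le H(Y_N)$. We can therefore choose $j=j(N)$ with
$$I(B_j;Y_{j-1})+I(B_j;Y_j)=O\bigl((\log N)/N\bigr).$$

Pass to a subsequence of $N$ on which the types of the $b$ cells of block $j$ are constant, and the law of $(Y_{j-1},B_j)$ converges weakly on the compact space $K\times\mathcal B$. Renumber these cells $1,\dots,b$. For a string $u$ with $|u|\le b$, write $U_u=U_{1,u_1}\cdots U_{|u|,u_{|u|}}$.

By Pinsker's inequality, the limit is the product of a probability measure $\rho$ on $K$ with the uniform measure on $\mathcal B$. The map $(y,B)\mapsto(yU_B,B)$ is continuous, so the law of $(Y_j,B_j)$ converges to the image of this product. By Pinsker's inequality again, that image is also a product. Hence all the maps $U_B$ with $B\in\mathcal B$ send $\rho$ to the same measure.

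Since $K$ is countable, some point $z$ has $\rho(\{z\})>0$. For $B,B'\in\mathcal B$, the map $U_BU_{B'}^{-1}$ preserves $\rho$. So it permutes the finitely many points that have the same mass as $z$. It also preserves their order, so it fixes each of them. We have obtained two properties:

- **(P1)** The point $zU_B$ is the same for all $B\in\mathcal B$.
- **(P2)** For every open neighborhood $O$ of $z$ and every $B\in\mathcal B$, there are an $N$ in the subsequence and a choice of blocks with $Y_{j-1}\in O$ and $B_j=B$.

Property (P2) holds because the open set $O\times\{B\}$ has positive mass in the limit. From (P1) and invertibility we also get
$$uw,\ u'w\in\mathcal B\ \Longrightarrow\ zU_u=zU_{u'}. \tag{3}$$

### B.4 An action of the free group

Write $z_t=zU_{e^{t-1}}$. Fix $t$ with $g<t\le b-g$. Let the free group $G_0$ act on $K$ through the triangular maps
$$V_\gamma=U_{t,\gamma}\,U_{t,e}^{-1}\qquad(\gamma\in\Sigma).$$

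We claim that every $w\in L_0$ fixes $z_t$. For a prefix $u$ of $w$, put $z[u]=zU_{ue^{t-1-|u|}}$. If $u\gamma$ is also a prefix of $w$, consider the two strings
$$u\,e^{t-1-|u|}\,\gamma\qquad\text{and}\qquad u\,\gamma\,e^{t-1-|u|}.$$
Both have length $t$. Both are completed to blocks by the rest of $w$ followed by copies of $e$. So (3) gives $z[u]\,U_{t,\gamma}=z[u\gamma]\,U_{t,e}$, that is, $z[u]\,V_\gamma=z[u\gamma]$. Thus $w$ sends $z_t=z[\varepsilon]$ to $z[w]$. Since $we^{t-1-|w|}$ and $e^{t-1}$ are both completed by copies of $e$, (3) also gives $z[w]=z_t$. This proves the claim.

Let $\Gamma_\ell$ be the subgroup of $G_0$ that fixes the coordinates of $z_t$ of level at most $\ell$. Then $\Gamma_0=G_0$, and each $\Gamma_\ell$ contains $L_0$.

Consider the points that agree with $z_t$ up to level $\ell$. On these points, an element of $\Gamma_\ell$ acts on level $\ell+1$ by a translation. Restrict this translation to the coordinates where $z_t$ is finite. The result is a homomorphism from $\Gamma_\ell$ to an abelian group, and its kernel is $\Gamma_{\ell+1}$. Hence
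$$\Gamma_{\ell+1}\supseteq\langle L_0\rangle\,[\Gamma_\ell,\Gamma_\ell].$$
By induction, $\Gamma_k\supseteq G_k(L_0)$, so $\Gamma_k$ contains $\sigma$ and $\sigma'$. Applying $U_{t,e}$, we conclude:

- **(P3)** For $g<t\le b-g$, the points $z_tU_{t,\sigma}$ and $z_tU_{t,\sigma'}$ agree with $z_{t+1}$ at all levels up to $k$.

### B.5 The swap

There are $C+1$ values of $t$ in (P3). So there are two of them, $t<t'$, at which the vector (2) is the same:
$$\Delta_{t,\sigma}(z_t)-\Delta_{t,\sigma'}(z_t)=\Delta_{t',\sigma}(z_{t'})-\Delta_{t',\sigma'}(z_{t'}). \tag{4}$$
Let $B$ be the string of length $b$ with $\sigma$ at $t$, $\sigma'$ at $t'$, and $e$ elsewhere. It is a block. Let $B'$ be the same string with $\sigma$ and $\sigma'$ exchanged.

Start from $z$ and read either string. By (P3) and triangularity, the successive points agree with $z_1,z_2,\dots$ at all levels up to $k$. Every increment depends only on those levels, because there are only $k+1$ levels in all. So by (4), $B$ and $B'$ have the same total increment in $\mathbb Z^s$ at $z$. Total increments are locally constant, so they agree on an open neighborhood $O$ of $z$.

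By (P2), there are concatenations of blocks $u,v\in L$ such that the true counter vector of $\mathrm{pad}(uBv)$ just before $B$ lies in $O$, and the cells of $B$ have the types fixed above. Replacing $B$ by $B'$ does not change the vector after this block, or any later vector. By Lemma B.1, these are the true counters of $\mathrm{pad}(uB'v)$.

The two padded strings therefore have the same atoms at their last position and the same counters just before it. So $\phi$ has the same value on both. Since $uBv\in L$, we get $uB'v\in L$. Deleting the neutral symbols of $B'$ gives $u\sigma'\sigma v\in L$. ∎
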